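# ADDITION LAWS AND THE RANK OF MULTI-FACTOR PAIRWISE COMPARISON MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when comparisons that depend on several factors can be described by low-rank matrices. We consider mixtures of $K$ rating models with a common real-analytic link and ratings in a fixed interval, and we require only that the favorite in every pair be identified. For the logistic link, rank $2^K$ always suffices. For the probit link, equal mixtures of five factors need unbounded rank as the number of items grows. They cannot even be described by a rule applied to the signs of boundedly many matrices of bounded rank. More generally, for $K\ge4$, mixtures with arbitrary weights admit such descriptions of uniformly bounded size if and only if the link satisfies an algebraic addition law. The lower bounds are qualitative. They rest on a method for deriving exact polynomial identities from sign patterns.

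**Key words.** pairwise comparisons, one-bit matrix completion, sign rank, Bradley-Terry-Luce model, Thurstone model, addition theorems, Ramsey theory

**1. Introduction.** Preferences between two products, players or candidates usually reflect more than one consideration. The classical models allow only one. Each item has a rating $r_i$, and $i$ beats $j$ with probability $f(r_i-r_j)$. The link $f$ is logistic in the Bradley-Terry-Luce model and Gaussian (probit) in the Thurstone model. Massimino and Davenport [13] used the fact that $\boldsymbol M=\boldsymbol r\boldsymbol e^T-\boldsymbol e\boldsymbol r^T$ has rank two to connect ranking with one-bit matrix completion [7]. They closed by proposing matrices of higher rank for preferences determined by several factors.

We examine the premise of that proposal. Suppose each comparison is decided by one of $K$ factors, chosen at random, and each factor has its own ratings. Is there a matrix, of rank independent of the number of items, whose signs give the favorite in every pair? This is necessary for a model of the form $g(M_{ij})$ with bounded rank to be correctly specified, whatever link $g$ it uses.

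With one factor the link has no effect on the answer. With several it is decisive. The answer is yes for the logistic link and no for five probit factors. The negative answer persists if the items are embedded arbitrarily in a space of fixed dimension and compared by any fixed semialgebraic rule. For this larger class of models we determine which analytic links work: with bounded ratings, arbitrary weights and at least four factors, they are exactly the links with an addition law.

We first set up the model and treat the logistic link. We then state the characterization and reduce it to a lemma about sign matrices, whose proof takes two sections. We finish with earlier work and further examples.

**2. Mixtures of Rating Models.** A *link* is a real-analytic function $f:\mathbb R\to(0,1)$ with $f'>0$ and $f(-x)=1-f(x)$. Fix $\rho>0$. A *$K$-factor mixture* on $n$ items has rating vectors $\boldsymbol r^1,\dots,\boldsymbol r^K\in[0,\rho]^n$ and positive weights $w_1,\dots,w_K$ summing to one. Its winning probabilities and its favorites are

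$$P_{ij}=\sum_{t=1}^K w_t\,f(r_i^t-r_j^t),\qquad S_{ij}=\operatorname{sign}\left(P_{ij}-\tfrac12\right). \tag{2.1}$$

Throughout, the sign of zero is left undefined.

The *sign rank* of $\boldsymbol S$ is the least rank of a real matrix that has these signs wherever they are defined. We use a more generous measure. The *Boolean rank* of $\boldsymbol S$ is the least $s$ for which there are real matrices $\boldsymbol X^1,\dots,\boldsymbol X^s$, each of rank at most $s$ and without zero entries, and a function $\Gamma$, such that

$$S_{ij}=\Gamma(\operatorname{sign}X^1_{ij},\dots,\operatorname{sign}X^s_{ij}) \tag{2.2}$$

wherever $S_{ij}$ is defined. (This is unrelated to rank over the Boolean semiring.) Boolean rank is at most sign rank, and it does not increase on passing to a submatrix.

Suppose a model assigns arbitrary vectors in $\mathbb R^d$ to the items and compares two items through the signs of boundedly many polynomials of bounded degree. Then its Boolean rank is bounded. Indeed, each polynomial gives a matrix whose rank is at most its number of monomials, and zeros can be detected by adding and subtracting a small constant. This covers the blade-chest models of [6], and ReLU networks of fixed size applied to pairs of embeddings.

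The logistic link needs only one matrix.

THEOREM 2.1. *Let $f(x)=(1+e^{-x})^{-1}$. For every $K$-factor mixture, $\boldsymbol S$ is the sign pattern of a skew-symmetric matrix of rank at most $2^K$.*

*Proof.* Put $a_i^t=\exp(r_i^t)$ and clear denominators:

$$(2P_{ij}-1)\prod_t(a_i^t+a_j^t)=\sum_t w_t\,(a_i^t-a_j^t)\prod_{t'\ne t}(a_i^{t'}+a_j^{t'}).$$

The right side is skew-symmetric in $(i,j)$ and has degree at most one in each of $a_i^1,\dots,a_i^K$. ∎

**3. A Characterization of the Link.** Theorem 2.1 depends on the identity $(e^x+e^y)f(x-y)=e^x$. Call a function $A(x,y)$ *separable* if it is a finite sum of products $\alpha(x)\beta(y)$ of real-analytic functions on $\mathbb R$. We say that $g$ has an *addition law* if

$$\sum_{t=0}^d A_t(x,y)\,g(x-y)^t=0\qquad\text{for all }x,y\in\mathbb R, \tag{3.1}$$

where the $A_t$ are separable and not all identically zero. Our main result shows that such an identity is necessary, even though the matrices in (2.2) may depend on the ratings in any way at all.

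THEOREM 3.1. *Let $f$ be a link and let $\rho>0$.*

*(a) Let $K\ge4$. The Boolean rank of $K$-factor mixtures is bounded, uniformly in $n$, the ratings and the weights, if and only if $f$ has an addition law.*

*(b) Let $K\ge5$. If the Boolean rank of $K$-factor mixtures with equal weights is bounded, uniformly in $n$ and the ratings, then $f'$ has an addition law.*

*Proof.* We begin with sufficiency in (a). Choose a law (3.1) for $f$ with $d$ minimal, and put $F(x,y,z)=\sum_tA_t(x,y)z^t$. By minimality, the analytic function $\Delta(x,y)=\partial_zF(x,y,f(x-y))$ is not identically zero.

Fix $z_0\in\mathbb R$. There are an integer $e\ge0$, a constant $c>0$, and a point of the line $x-y=z_0$ near which $|\Delta|\ge c|x-y-z_0|^e$. Let $f_e$ be the Taylor polynomial of $f$ of degree $e$ at $z_0$. For a suitable $C$, near this point $z=f(x-y)$ satisfies

$$F(x,y,z)=0,\qquad |z-f_e(x-y)|\le C|x-y-z_0|^{e+1}. \tag{3.2}$$

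Writing $f$ for $f(x-y)$, we have $F(x,y,z)=(z-f)\big(\Delta+O(|z-f|)\big)$. So on a small enough box around the point, $z=f(x-y)$ is the only solution of (3.2).

On that box, therefore, $f(x-y)$ is determined by a semialgebraic condition on finitely many functions of $x$ alone and of $y$ alone. Translating both arguments gives the same conclusion near every point of the line. Finitely many such boxes cover $[0,\rho]^2$. By the Tarski–Seidenberg theorem, $P_{ij}>\frac12$ is then a fixed Boolean combination of polynomial inequalities in the weights and in finitely many features of $i$ and of $j$. Hence the Boolean rank is bounded.

We turn to necessity. For a real $k\times k$ matrix $\boldsymbol G$, let $\boldsymbol A_G$ be the infinite sign matrix with rows $(i,\boldsymbol u)\in[k]\times\mathbb R^2$, columns $(j,\boldsymbol v,b)\in[k]\times\mathbb R^2\times\mathbb R$, and entries

$$\operatorname{sign}\big(\langle\boldsymbol u,\boldsymbol v\rangle-b-G_{ij}\big). \tag{3.3}$$

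Given a finite submatrix, we create one item for each of its rows and one for each of its columns. Any function of the row plus any function of the column can then serve as a difference of ratings.

Put $\phi=f-\frac12$. This function is odd and not linear, so we can choose $z_0\in(0,\rho/4)$ with $c=\phi''(z_0)\ne0$. Set $p_1=u_1+v_1/c$ and $p_2=u_2-v_2/c$. Give three factors the rating differences

$$z_1=z_0+\delta p_1,\qquad z_2=-z_0+\delta p_2,$$

$$z_3=-\frac{1}{\phi'(0)}\left[\delta\phi'(z_0)(p_1+p_2)+\delta^2\Big(b+\frac c2(u_1^2-u_2^2)+\frac{v_1^2-v_2^2}{2c}\Big)\right].$$

Since $\phi''(-z_0)=-c$ and $\phi''(0)=0$, Taylor's formula gives

$$\phi(z_1)+\phi(z_2)+\phi(z_3)=\delta^2\big(\langle\boldsymbol u,\boldsymbol v\rangle-b\big)+O(\delta^3).$$

Now take any $x_1,\dots,x_k,y_1,\dots,y_k\in(-\rho/4,\rho/4)$.

- For (a), add a factor with difference $y_j-x_i$, whose weight is $\delta^2$ times the common weight of the first three. It contributes $-\delta^2\phi(x_i-y_j)$.
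- For (b), add two factors with differences $y_j-x_i$ and $x_i-y_j-\delta^2$. They contribute $-\delta^2\phi'(x_i-y_j)+O(\delta^4)$.

Any remaining factors receive constant ratings. For small $\delta$, all ratings can be shifted into $[0,\rho]$, and $\boldsymbol S$ agrees with the given submatrix of $\boldsymbol A_G$ wherever the latter is defined. Here $G_{ij}=g(x_i-y_j)$, with $g=\phi$ in case (a) and $g=\phi'$ in case (b).

Suppose the Boolean rank of the mixtures is at most $s$. Lemma 3.2 below supplies $k$ and a nonzero polynomial $Q$ that vanishes at all these matrices $\boldsymbol G$. By analyticity,

$$Q\big((g(x_i-y_j))_{i,j\le k}\big)=0\quad\text{on }\mathbb R^{2k}. \tag{3.4}$$

Take a nonzero $Q$ of least degree satisfying (3.4). One of its partial derivatives, say in the entry $(1,1)$, is nonzero at some point of this family. Fix $x_2,\dots,x_k$ and $y_2,\dots,y_k$ at their values there, and expand (3.4) in powers of $g(x_1-y_1)$. The coefficients are separable in $(x_1,y_1)$ and not all zero. Thus $g$ has an addition law. A law for $\phi$ gives one for $f$. ∎

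LEMMA 3.2. *For every $s$ there are an integer $k$ and a nonzero real polynomial $Q$ on $\mathbb R^{k\times k}$ with the following property. If every finite submatrix of $\boldsymbol A_G$ has Boolean rank at most $s$, then $Q(\boldsymbol G)=0$.*

The lemma is proved in Sections 4 and 5. We first record what the theorem says about light-tailed noise.

COROLLARY 3.3. *Let $f$ be a link and put $\psi=-f''/f'$. Suppose that $\psi(x)\to\infty$ and $\psi'(x)/\psi(x)\to0$ as $x\to\infty$. Then for every $\rho>0$, equal mixtures of five factors have unbounded Boolean rank, and hence unbounded sign rank. This applies to the probit link, for which $\psi(x)=x$.*

*Proof.* Suppose $g$ satisfies (3.1). For all $y$ outside a discrete set, $g(\cdot-y)$ is algebraic over the field generated by the finitely many functions of $x$ that occur in the $A_t$. So only boundedly many of these translates can be algebraically independent.

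Now let $y_1,\dots,y_d$ be linearly independent over $\mathbb Q$, and let $n_1,\dots,n_d$ be integers, not all zero. The hypotheses give $\psi(x)=o(|\log f'(x)|)$ and

$$\log\prod_jf'(x-y_j)^{n_j}=\Big(\sum_jn_j\Big)\log f'(x)+\Big(\sum_jn_jy_j+o(1)\Big)\psi(x).$$

The right side tends to $\pm\infty$. Distinct monomials in these translates therefore have distinct orders of growth, so the translates are algebraically independent. Since $d$ is arbitrary, $f'$ has no addition law, and Theorem 3.1(b) applies. ∎

**4. From Signs to Polynomial Equations.** To prove Lemma 3.2 we find a small grid of rows on which all $s$ matrices, suitably normalized, are close to polynomials of bounded degree. The threshold $G_{ij}$ must then be close to a root of one of them. This leaves only $O(k)$ free parameters for the $k^2$ entries of $\boldsymbol G$.

For an integer *slope* $a$ and $\xi\in\mathbb R^2$, write $\pi_a\xi=\xi_1+a\xi_2$. The following lemma provides the grid.

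LEMMA 4.1. *Suppose every finite submatrix of $\boldsymbol A_G$ has Boolean rank at most $s$. Let $h\ge2$, let $\tau>0$, and let $\mathcal Z\subset\mathbb Z^2$ be finite. Then there are vectors $\Phi_i^\ell(\xi),\Psi_j^{\ell a}\in\mathbb R^s$ and positive numbers $\Lambda_i^{\ell e}(\xi)$, all depending on an index $N\to\infty$, where $i,j\le k$, $\ell,e\le s$, $a\le h$ and $\xi\in\mathcal Z$, such that*

$$T_{ij}^{\ell a}(\xi)=\langle\Phi_i^\ell(\xi),\Psi_j^{\ell a}\rangle$$

*has the following properties.*

*(i) If $\pi_a\xi<\tau G_{ij}<\pi_a\xi'$, then $T_{ij}^{\ell a}(\xi)\,T_{ij}^{\ell a}(\xi')<0$ for some $\ell$.*

*(ii) Fix $i,j,\ell$ and a nonempty $Z\subseteq\mathcal Z$. For all but at most $s^2$ slopes $a$, there are an index $e$, numbers $\omega_N>0$, and a function $p_a:\pi_aZ\to\mathbb R$, not identically zero, such that*

$$\frac{T_{ij}^{\ell a}(\xi)}{\omega_N\,\Lambda_i^{\ell e}(\xi)}\longrightarrow p_a(\pi_a\xi)\qquad\text{for all }\xi\in Z.$$

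*Proof of Lemma 3.2.* Put $h=2(2s^2)^s$, $m=h!$ and $D=m^s$. Fix $\tau>0$ and an integer $L\ge\tau\|\boldsymbol G\|_\infty+3h^2D$. Define

$$Z(o,d)=\Big\{(o,0)+d\sum_{a=1}^hn_a\,(a,-1):\ n_a\in\mathbb Z,\ |n_a|\le L\Big\}.$$

This set contains $(o+d\nu,0)$ for every integer $|\nu|\le L$. Apply Lemma 4.1 to the union of the sets $Z(o,d)$ over integers $0\le o\le h^2D$ and $1\le d\le D$.

Fix $i,j$. We treat $\ell=1,\dots,s$ in turn, starting with $o_0=0$ and the set of slopes $J_0=\{1,\dots,h\}$.

At stage $\ell$, put $o=o_{\ell-1}$ and $d=m^{\ell-1}$, and apply (ii) to $Z(o,d)$. At least $(|J_{\ell-1}|-s^2)/s$ slopes in $J_{\ell-1}$ share one index $e=e_\ell$. For each $N$, the corresponding functions $T_{ij}^{\ell a}/\Lambda_i^{\ell e}$ lie in a space of dimension at most $s$. Hence their normalized limits $p_a\circ\pi_a$ span at most $s$ dimensions. Discard at most $s$ slopes that form a basis. Each remaining $p_a\circ\pi_a$ is a linear combination of functions $p_{a'}\circ\pi_{a'}$ with $a'\ne a$.

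Fix a remaining slope $a$. The function $p_{a'}\circ\pi_{a'}$ does not depend on $n_{a'}$. Taking one difference in each variable $n_{a'}$ with $a'\neq a$ therefore annihilates $p_a\circ\pi_a$. Write $\tilde p(\nu)=p_a(o+d\nu)$, let $E$ be the unit shift, and put $A=\sum_{a'}|a'-a|\le h^2$. We obtain

$$\prod_{a'\ne a}\big(E^{|a'-a|}-1\big)\,\tilde p(\nu)=0 \tag{4.1}$$

at every $\nu=\sum_{a'\neq a}|a'-a|\,n'_{a'}$ with $-L\le n'_{a'}\le L-1$.

One of the coefficients $|a'-a|$ is $1$, and all are less than $L$. So these $\nu$ are all the integers in $[-LA,LA-A]$, and the domain of $\tilde p$ is the set of integers in $[-LA,LA]$. Thus $\tilde p$ satisfies a recurrence of order $A$ on its whole domain, and extends to a solution on $\mathbb Z$. Two facts follow.

- The characteristic polynomial divides $(E^m-1)^{h-1}$. So on each residue class modulo $m$, the function $\tilde p$ is a polynomial of degree less than $h$.
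- Since $\tilde p$ is not identically zero, $\tilde p(\nu)\ne0$ for some $0\le\nu<h^2$.

As $a$ varies, the nonzero vectors $(p_a(o+d\nu))_{0\le\nu<h^2}$ span at most $s$ dimensions. So there are $s$ coordinates on which none of them vanishes entirely. Some coordinate $\nu$ is then nonzero for at least a fraction $1/s$ of the remaining slopes. Let $J_\ell$ be the set of those slopes, and put $o_\ell=o+d\nu$. We have $o_\ell\le h^2D$ and $|J_\ell|\ge|J_{\ell-1}|/s^2-2$. By the choice of $h$, the set $J_s$ is nonempty.

Choose $a\in J_s$. For each $\ell$ we now have a nonzero polynomial $R_\ell$ of degree less than $h$ such that

$$\frac{T_{ij}^{\ell a}(z,0)}{\omega_N^{\ell}\,\Lambda_i^{\ell e_\ell}(z,0)}\longrightarrow R_\ell(z) \tag{4.2}$$

for all integers $z\equiv o_s\pmod D$ with $|z|\le\tau\|\boldsymbol G\|_\infty+2h^2D$. Let $z^-<\tau G_{ij}<z^+$ be the nearest such integers. By (i), some $R_\ell$ has a root in $[z^-,z^+]$.

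For this $\ell$, interpolate $T_{ij}^{\ell a}(z,0)/\Lambda_i^{\ell e_\ell}(z,0)$ at the points $z=o_s+D\nu$ with $0\le\nu<h$. The interpolant has the form

$$\sum_{t<h}\langle\boldsymbol c_t,\Psi_j^{\ell a}\rangle\,z^t, \tag{4.3}$$

where, for given $N$, the vectors $\boldsymbol c_t\in\mathbb R^s$ depend only on $(i,\ell,e_\ell,o_s)$. After division by $\omega_N^\ell$ it converges to $R_\ell$. So for large $N$ it is nonzero and has a complex root within $D+1$ of $\tau G_{ij}$.

Let $W$ be the set of complex $k\times k$ matrices obtained as follows. Choose vectors $\boldsymbol c_0,\dots,\boldsymbol c_{h-1}\in\mathbb C^s$ for every $(i,\ell,e,o)$, and a vector $\Psi_j^{\ell a}\in\mathbb C^s$ for every $(j,\ell,a)$. Then let entry $(i,j)$ be a root of a nonzero polynomial (4.3), for some $\ell,e,o,a$. The set $W$ depends only on $s$ and $k$. Rescaling $z$, we have shown that $\boldsymbol G$ is entrywise within $(D+1)/\tau$ of a point of $W$. As $\tau$ is arbitrary, $\boldsymbol G$ lies in the closure of $W$.

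The chosen vectors have at most $Ck$ coordinates in total, where $C$ depends only on $s$. Each choice produces finitely many matrices. Hence $W$ is a constructible set of dimension at most $Ck$. For $k>C$, a nonzero polynomial vanishes on its closure. Take for $Q$ a nonzero real or imaginary part of that polynomial. ∎

**5. A Ramsey Argument.** It remains to prove Lemma 4.1. The matrices in (2.2) have no continuity properties, so we obtain the regularity we need by passing to a homogeneous submatrix.

*Encoding by words.* Let $\Sigma\subset\mathbb R^2$ be a finite set containing $0$ and $\mathcal Z$. For all $\xi,\xi'\in\mathcal Z$ and slopes $a\ne a'$, let it also contain the point $\zeta$ with $\pi_a\zeta=\pi_a\xi$ and $\pi_{a'}\zeta=\pi_{a'}\xi'$. A *row word* is a word over $\Sigma$. A *column word* is a word over $\Sigma\cup\{\star\}$ with at least one star.

Fix a large $B$. To an index $i$ and a row word $x$ we associate the row $(i,\boldsymbol u)$ with $\boldsymbol u=\sum_pB^{-p}x_p$. To $j$, a slope $a$ and a column word $y$ we associate the column $(j,\boldsymbol v,b)$ given by

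$$\eta=\tau\sum_{y_p=\star}B^{-p},\qquad\boldsymbol v=\frac{(1,a)}\eta,\qquad b=\frac1\eta\sum_{y_p\ne\star}B^{-p}\pi_ay_p.$$

The encoding has two properties.

**(W1)** Replacing a letter of $y$ by one with the same image under $\pi_a$ does not change the column.

**(W2)** Suppose $x$ and $y$ agree away from the stars, and $\xi$ is the letter of $x$ facing the first star. If $\pi_a\xi\ne\tau G_{ij}$, then the entry of $\boldsymbol A_G$ is $\operatorname{sign}(\pi_a\xi-\tau G_{ij})$.

For (W2), note that the quantity in (3.3) equals $\eta^{-1}\sum_{y_p=\star}B^{-p}(\pi_ax_p-\tau G_{ij})$. For large $B$ its first term dominates, whatever the length of the words.

*Homogeneity.* Consider a list of words of equal length. Its *section* at position $p$ is the list of their $p$th letters. A section is *trivial* if its letters are all equal. The *pattern* of the list is the sequence of its distinct nontrivial sections, in order of first appearance.

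Choose a representation (2.2) for the rows and columns given by all words of one length. A *ratio* is a quotient of two products, each of at most three entries of the matrices $\boldsymbol X^\ell$. Its *type* consists of the indices $\ell,i,j,a$ of each factor and the pattern of the list of words involved. The number of types is finite and bounded independently of the length.

A *$d$-parameter word* is a word over $\Sigma$ and variables $t_1,\dots,t_d$, in which every variable occurs and the first occurrences are in order. Its *subwords* arise by substituting a parameter word of length $d$ for $t_1\cdots t_d$. We use the Graham–Rothschild theorem [10]:

> Given $\Sigma$, $d\le N$ and a number of colors, every coloring of the $d$-parameter words of a sufficiently large length has an $N$-parameter word whose $d$-parameter subwords all have the same color.

By iteration, this holds for all $d\le N$ at once.

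A $d$-parameter word and a type whose pattern has $d$ sections determine a ratio: substitute the sections for the variables. Color the word by the signs of all these ratios and by the arctangents of their absolute values, rounded to multiples of $1/N$. Take a homogeneous $N$-parameter word. From now on, a word of length at most $N$ is padded with zeros and substituted into it. Properties (W1) and (W2) persist. Passing to a subsequence of $N$, we obtain:

**(H)** Every ratio has a constant sign, and its absolute value converges in $[0,\infty]$. The sign and the limit depend only on the type.

We write $U\approx V$ when $U/V\to1$. We also use the following fact about a sequence of square matrices $\boldsymbol R$ without zero entries.

**(D)** If $|R_{tp}R_{t'p'}|/|R_{tp'}R_{t'p}|\to\infty$ whenever $t<t'$ and $p<p'$, then $\boldsymbol R$ is eventually nonsingular.

Indeed, removing an inversion from a permutation multiplies its term in the determinant by a factor whose magnitude tends to infinity. So the diagonal term dominates.

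Fix $i$ and $\ell$. Write $X(x,y)$ for the entry of $\boldsymbol X^\ell$ at the given words, with $j$ and $a$ understood. Juxtaposition denotes concatenation, and $\pi_a$ acts on words letter by letter.

LEMMA 5.1. *Suppose that $\pi_a\tilde x=\pi_ax$, and that $(x,y)$ and $(x,y')$ have the same pattern. Then*

$$\chi(x,\tilde x;y,y'):=\frac{X(\tilde x,y)\,X(x,y')}{X(x,y)\,X(\tilde x,y')}\longrightarrow1.$$

*Proof.* We use words made of many blocks, each of the length of $x$. Let $x_I$ have $\tilde x$ in the blocks of $I$ and $x$ elsewhere. Let $y^p$ have $y$ in block $p$ and $x$ elsewhere. Abbreviate $\chi(x_I,x_{I'};y^p,y^{p'})$ to $\chi(I,I';p,p')$, always with $p<p'$.

First suppose that $I\subsetneq I'$, that $p,p'\notin I'$, and that $\min(I'\setminus I)<p$. By (W1) we may put $\tilde x$ in the blocks $I$ of both column words. The pattern is then the same for all such $I,I',p,p'$, so these ratios share a sign and a limit. The identity

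$$\chi(I,I'';p,p')=\chi(I,I';p,p')\,\chi(I',I'';p,p')$$

shows that the sign is positive and that the limit is $0$, $1$ or $\infty$.

Consider the rows $x_{\{1,\dots,t\}}$ for $0\le t\le s$ and the columns $y^{s+1},\dots,y^{2s+1}$. If the limit were $0$ or $\infty$, then (D), with the columns in one of the two orders, would give a nonsingular matrix of size $s+1$. This contradicts the rank bound, so the limit is $1$.

Next let $q\notin\{p,p'\}$ be arbitrary, and prepend a block numbered $0$. By (W1) and (H), $\chi(\emptyset,\{q\};p,p')$ has the same limit as

$$\chi(\{0\},\{0,q\};p,p')=\frac{\chi(\emptyset,\{0,q\};p,p')}{\chi(\emptyset,\{0\};p,p')}.$$

By the first case, this limit is $1$.

Now form the matrix with entries $\chi(\emptyset,\{q\};p,s+3)$ for $1\le p,q\le s+2$. It is a rescaling of the matrix $X(x_{\{q\}},y^p)$ by rows and columns, so its rank is at most $s$. Its off-diagonal entries tend to $1$. Its diagonal entries have a common limit in $[-\infty,\infty]$. If that limit were not $1$, the rank would eventually be at least $s+1$. Hence

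$$\chi(xx,\tilde xx;\,yx,\,xy)\to1.$$

Replacing the last word by $xy'$ does not change the pattern, so $\chi(xx,\tilde xx;yx,xy')\to1$. The same argument with $y'$ in place of $y$ gives $\chi(xx,\tilde xx;y'x,xy')\to1$. The quotient of these two ratios is $\chi(xx,\tilde xx;yx,y'x)$, which has the type of $\chi(x,\tilde x;y,y')$. ∎

*Proof of Lemma 4.1.* Let $\alpha$ be a word listing each letter of $\Sigma$ once. For a row word $w$, put $\overline w=\alpha\alpha w\alpha$.

We first construct the normalizations. For $\xi\in\Sigma$, let $y_\xi$ be the word $\alpha$ with $\xi$ replaced by a star, followed by stars up to the length of $\overline w$. Each triple $(j,a,\xi)$ gives a *reference function*

$$\lambda(w)=|X(\overline w,y_\xi)|.$$

The pattern of $(\overline w,y_\xi)$ does not depend on $w$, so neither does the sign of this entry.

Let $\mu=\lambda/\lambda'$ be a quotient of two reference functions. In the ratio $\mu(w')/\mu(w)$, a position where $w$ and $w'$ agree only repeats a section from the second copy of $\alpha$. Therefore

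$$\lim\mu(w')/\mu(w)\ \text{ depends only on the pattern of }(w,w'). \tag{5.1}$$

Passing from $ww$ to $w'w'$ through $w'w$ shows that this limit equals its square. So it is $0$, $1$ or $\infty$. Call $\lambda$ and $\lambda'$ *equivalent* if the limit is $1$ for all pairs of single letters. Changing one letter at a time shows that it is then $1$ for all pairs of words of equal length.

There are at most $s$ equivalence classes. To see this, take words $w_0,w_1$ whose sections run through all of $\Sigma^2$. Suppose $\mu(w_1)\approx\mu(w_0)$. By (5.1), for any letters $\zeta,\zeta'$,

$$\mu(w_1\zeta')\approx\mu(w_0\zeta)\approx\mu(w_1\zeta),$$

so $\lambda$ and $\lambda'$ are equivalent. Inequivalent reference functions are therefore strictly ordered by their growth from $w_0$ to $w_1$. If there were $s+1$ of them, evaluating them at the words $w_1^{\,t}w_0^{\,s-t}$ for $0\le t\le s$ and applying (D) would contradict the rank bound.

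Choose representatives $\Lambda^1,\dots,\Lambda^s$ of the classes, with repetition if necessary. The classes were formed over all $(j,a,\xi)$, so the representatives depend only on $i$ and $\ell$.

Next we define the grid. For a word $w$ and a letter $\xi$, put

$$T(w,\xi)=X\big(\overline{w\xi},\ \alpha\alpha w\star\cdots\star\big).$$

Let $T_{ij}^{\ell a}(\xi)$ be this entry when $w$ is empty, and let $\Lambda_i^{\ell e}(\xi)=\Lambda^e(\xi)$. A factorization of $\boldsymbol X^\ell$ gives the vectors $\Phi$ and $\Psi$. Property (i) follows from (W2) and (2.2).

For (ii), fix $j$ and $Z$, and consider a slope $a$. For each $q\in\pi_aZ$, choose $\xi_q\in Z$ with $\pi_a\xi_q=q$, and let $e(q)$ be the class of the reference function $(j,a,\xi_q)$. Against the row word $\overline{w\xi_q}$, the column word defining $T$ and the word $y_{\xi_q}$ give the same pattern: first $(\xi_q,\star)$, then the other sections $(\zeta,\star)$ in the order of $\alpha$. Set

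$$C(w,q)=\frac{T(w,\xi_q)}{\Lambda^{e(q)}(w\xi_q)}.$$

Lemma 5.1, (W1) and the definition of equivalence give

$$T(\tilde w,\xi)\approx C(w,q)\,\Lambda^{e(q)}(\tilde w\xi)\qquad\text{whenever }\pi_a\tilde w=\pi_aw\text{ and }\pi_a\xi=q. \tag{5.2}$$

In particular, $C(\tilde w,q)\approx C(w,q)$.

It remains to show that, for most slopes, a single normalization serves all $q$. Consider

$$\theta_{qq'}(w,\xi)=\frac{|C(w,q)|\,\Lambda^{e(q)}(w\xi)}{|C(w,q')|\,\Lambda^{e(q')}(w\xi)}.$$

This is the absolute value of a ratio. Its limit does not depend on $w$, because the positions of $w$ again repeat sections from the second $\alpha$. Call the slope $a$ *exceptional* if, for some $q$ and $q'$, the limit depends on $\xi\in Z$. This requires $e(q)\ne e(q')$, and we may assume $e(q)<e(q')$. We claim that each pair $e<e'$ accounts for at most one exceptional slope.

Put $\mu=\Lambda^e/\Lambda^{e'}$. Let $\mathsf p,\mathsf n\in Z$ be letters at which $\mu$ is asymptotically largest and smallest. Suppose this pair makes $a$ exceptional. Then

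$$\mu(\mathsf p)/\mu(\mathsf n)\to\infty,\qquad\lim\theta_{qq'}(w,\mathsf p)>0,\qquad\lim\theta_{qq'}(w,\mathsf n)<\infty,$$

since otherwise the limit of $\theta_{qq'}$ would be constant on $Z$. Consequently, whenever $\pi_a\tilde w=\pi_aw$,

$$\frac{\mu(\tilde w\mathsf n)}{\mu(w\mathsf p)}\approx\frac{\theta_{qq'}(\tilde w,\mathsf n)}{\theta_{qq'}(w,\mathsf p)}\quad\text{is bounded.} \tag{5.3}$$

Suppose (5.3) also holds for a slope $a'\ne a$. Take $\zeta\in\Sigma$ with $\pi_a\zeta=\pi_a\mathsf p$ and $\pi_{a'}\zeta=\pi_{a'}\mathsf n$. Then $\mu(\mathsf{pn})/\mu(\zeta\mathsf p)$ and $\mu(\zeta\mathsf n)/\mu(\mathsf{np})$ are both bounded. By (5.1), so is

$$\frac{\mu(\mathsf{pnn})}{\mu(\mathsf{npp})}=\frac{\mu(\mathsf{pnn})}{\mu(\zeta\mathsf{pn})}\cdot\frac{\mu(\zeta\mathsf{pn})}{\mu(\mathsf{npp})}.$$

Thus $\mu(\mathsf{pn})/\mu(\mathsf{np})$ has a finite limit. By (5.1) again, both factors on the right of

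$$\frac{\mu(\mathsf{ppn})}{\mu(\mathsf{npn})}=\frac{\mu(\mathsf{ppn})}{\mu(\mathsf{pnp})}\cdot\frac{\mu(\mathsf{pnp})}{\mu(\mathsf{npn})}$$

have that finite limit. But the left side has the limit of $\mu(\mathsf p)/\mu(\mathsf n)$, which is infinite. This contradiction proves the claim, so at most $s^2$ slopes are exceptional.

Finally, let $a$ be nonexceptional and let $w$ be empty. Choose $q^*$ such that $\lim\theta_{qq^*}<\infty$ for every $q$. Put $e=e(q^*)$, $\omega_N=|C(w,q^*)|$, and

$$p_a(q)=\operatorname{sign}C(w,q)\cdot\lim\theta_{qq^*}.$$

Then $|p_a(q^*)|=1$, and (5.2) gives the convergence in (ii). ∎

**6. Connection to Previous Work.** The favorites in (2.1) follow Tversky's additive difference model [17]. Tversky showed that with three or more attributes this model is transitive only if its difference functions are linear. Theorem 3.1 answers the corresponding question with transitivity relaxed to bounded Boolean rank. Low-rank comparison models have been developed in [6, 12, 15], and the tournaments they represent are studied in [16]. We know of no earlier result that separates the logistic and probit links in this way.

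Sign matrices of bounded Boolean rank are the semialgebraic relations of bounded complexity studied in [1]. The usual ways to show that a relation is not of this kind are to exhibit unbounded VC dimension or the absence of large constant submatrices. Neither applies here, because analytic relations on compact domains have bounded VC dimension and do contain such submatrices [2]. In that situation the classical lower bounds for sign rank are also bounded [11]. Bun and Juvekar [5] recently proved that the conjunction of two matrices of sign rank $\Theta(d)$ can have sign rank $2^{\Theta(d)}$. Their examples have Boolean rank $O(d)$, whereas Lemma 3.2 applies to all Boolean combinations.

Several ingredients are borrowed. Clearing denominators, as in Theorem 2.1, is the device of [3]. Ramsey theory is used in [9] to make the queries in a communication protocol homogeneous, and in [4] to force rapid growth in real sequences. The differencing that leads to (4.1) is standard for sums of ridge functions [8].

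**7. Examples.** Weierstrass showed that an analytic function with a nontrivial polynomial relation between $g(x)$, $g(y)$ and $g(x+y)$ is an algebraic function of $x$, of $e^{cx}$, or of an elliptic function (see [14]). Condition (3.1) is a version of this property that allows finitely many auxiliary functions. It holds for Student's link with two degrees of freedom, $f(x)=\frac12+x/(2\sqrt{2+x^2})$, and for any finite average of logistic links with different scales.

The Cauchy link $f(x)=\frac12+\frac1\pi\arctan x$ shows that $f'$ cannot be replaced by $f$ in Theorem 3.1(b). Distinct real translates of $\arctan$ are algebraically independent, since analytic continuation can add any multiple of $\pi$ to each one separately. So $f$ has no addition law, and its weighted four-factor mixtures have unbounded Boolean rank. On the other hand, the set where $\sum_t\arctan z_t>0$ is a union of connected components of the sets where $\operatorname{Im}\prod_t(1+\mathrm iz_t)$ is positive, zero or negative. It is therefore semialgebraic, and equal-weight Cauchy mixtures have bounded Boolean rank for each $K$.

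Lemma 3.2 also applies outside ranking. The functions $e^{x_iy_j}$ are algebraically independent. Hence the relation

$$u_1v_1+u_2v_2-b>e^{xy}$$

between $(x,u_1,u_2)$ and $(y,v_1,v_2,b)$ has unbounded Boolean rank. No choice of new coordinates in a fixed dimension, however irregular, makes it semialgebraic.

**8. Conclusion.** Whether several factors lead to low rank depends on the link. Logistic mixtures have the sign pattern of a matrix of rank at most $2^K$. Five equal probit factors escape every semialgebraic model of fixed size. For analytic links, bounded ratings and at least four arbitrarily weighted factors, bounded Boolean rank is equivalent to an addition law.

The lower bounds concern the favorite in every pair, including near ties. They do not rule out approximating the probabilities to a fixed accuracy with bounded rank, and the Ramsey argument gives no useful rate of growth in $n$. We have not settled equal mixtures of three or four factors, nor determined exactly which links allow a single matrix of bounded rank. It would also be valuable to know whether some schedule of comparisons forces every fixed-rank model to predict probit favorites little better than chance.
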